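# Kernelized Stein Discrepancy Tests Against Arbitrary Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the goodness-of-fit test based on the kernelized Stein discrepancy (KSD) has power, assuming nothing about the distribution of the data. If the Stein kernel is bounded below, the sign bootstrap test detects every alternative with exponentially small error. For the RBF kernel this condition is also necessary. Under a stronger condition, met by the RBF kernel and any Lipschitz score, a trimmed KSD characterizes exactly the sequences of alternatives along which the statistic diverges. It also shows that the unmodified test is minimax optimal over heavy-tailed moment classes. With the usual inverse multiquadric kernel, by contrast, the limiting power against a smooth density can equal the level.

## 1. Introduction

A goodness-of-fit test compares a known model $q$ with an unknown data distribution $p$. Conditions on $q$ can be checked beforehand, whereas conditions on $p$ cannot. Liu, Lee and Jordan (2016) test $p=q$ with the $U$-statistic $\hat{\mathbb S}_u$ of a kernel $u_q$ built from the score $s_q=\nabla\log q$. Their main result (Theorem 4.1 and Proposition 4.2) shows that $n\hat{\mathbb S}_u$ has a limit law under the null and diverges under an alternative, so that the test is consistent. It requires $p$ to have a smooth density, with $p\,(s_q-s_p)\in L^2$ and $\mathbb E_{x,x'\sim p}[u_q(x,x')^2]<\infty$. Cauchy data tested against a Gaussian model are already excluded.

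We replace all conditions on $p$ by a one-sided bound on $u_q$, and obtain three results.

1. The test is exponentially consistent against every probability measure $p\ne q$ (Theorem 4.1). The bound on $u_q$ is sharp, both in the model and in the kernel (Theorem 4.4).
2. Along any sequence $p_n$, the statistic $n\hat{\mathbb S}_u$ diverges if and only if $n\mathbb D(p_n,q)\to\infty$, where $\mathbb D$ is a trimmed KSD. The expected bootstrap p-value is at most $Ce^{-cn\mathbb D(p,q)}$, with constants independent of $p$ (Theorem 4.2).
3. If $\mathbb E_p|s_q|^r$ is bounded for some $r\in(1,2]$, the test attains the optimal separation rate, including its dependence on the type II error, without knowing $r$ (Corollary 4.3).

These results concern power. Under the null we use the known limit theory.

**Main Idea.** Far-away observations can give $u_q$ an infinite variance or mean, and they also inflate the bootstrap threshold. We therefore compare the statistic with its bootstrap copy directly. For signs $w_i=\pm1$,
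$$\sum_{i\ne j}u_q(x_i,x_j)-\sum_{i\ne j}w_iw_ju_q(x_i,x_j)=4\sum_{i:\,w_i=1}\ \sum_{j:\,w_j=-1}u_q(x_i,x_j).\tag{1}$$
The test rejects when the right side is positive for most sign vectors, so large positive values of $u_q$ can only help. To reach the scale $1/n$, we show that a positive definite kernel with a decaying negative part controls its own variance: after truncation at height $W$, its second moment is at most a constant plus $2W$ times its mean. This inequality replaces the moment assumption.

**Related Work.** The kernel $u_q$ is due to Oates et al. (2017). The test was proposed by Liu et al. (2016) and by Chwialkowski et al. (2016), who calibrate it with random signs.

The later power analyses that we know of all restrict $p$ when $u_q$ is unbounded. Schrab et al. (2022) assume a bounded density and a second moment of $u_q$, and Huang et al. (2023) assume a moment of order above two. Hagrass et al. (2026) obtain minimax rates in $\chi^2$ divergence for a regularized test, under Bernstein conditions on $u_q(x,x)$. Kalinke et al. (2026) assume $\mathbb E_p\sqrt{u_q(x,x)}<\infty$ throughout.

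The closest work is Barp et al. (2024), who show that the KSD separates $q$ from all probability measures, and controls tight convergence, when the score grows at most root-exponentially. This does not control a threshold computed from the data. Proposition 5.1 gives a case where their hypotheses hold and the test is inconsistent.

We borrow several devices. The right side of (1) is a cross $U$-statistic in the sense of Kim and Ramdas (2024). Truncating a nonnegative kernel in both its entries and its rows goes back to Klass and Nowicki (1997). Inouzhe Valdes (2026) uses trimmed kernel discrepancies for the different purpose of certifying contamination.

**Outline.** Section 2 fixes the setting, Section 3 defines the trimmed KSD, and Section 4 states the main results. Section 5 treats two related tests, Section 6 gives examples, and Section 7 concludes. Longer proofs are in the Appendix.

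**Notations.** Throughout, $p$ is an arbitrary Borel probability measure on $\mathbb R^d$. Unmarked expectations are over independent $x,x'\sim p$. We write $|\cdot|$ for the Euclidean norm and $f_\pm$ for positive and negative parts. Constants $c,C>0$ may change from line to line.

## 2. Backgrounds

### 2.1 Kernels and Reproducing Kernel Hilbert Spaces

We consider kernels
$$k(x,x')=\psi(x-x'),\qquad \psi(z)=\int_{(0,\infty)}e^{-t|z|^2/2}\,\nu(dt),\tag{2}$$
where $\nu$ is a probability measure with finite mean. We also write $\psi(|z|)$ for $\psi(z)$. This class contains the RBF kernels, the inverse multiquadric (IMQ) kernels $(1+|z|^2)^{-\eta}$, and the Matérn kernels of smoothness above one.

The function $\psi$ is positive, radially decreasing and $C^2$, and $\nabla\psi$, $z^\top\nabla\psi$ and $\Delta\psi$ are bounded. Moreover,
$$|\nabla\psi(z)|\le C|z|\psi(z),\qquad \Delta\psi(z)\le C(1+|z|^2)\psi(z).\tag{3}$$
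To see this, let $m_j(z)$ be the $j$th moment of the probability measure proportional to $e^{-t|z|^2/2}\nu(dt)$. It is nonincreasing in $|z|$. Use $|\nabla\psi|=|z|m_1\psi$ everywhere, $\Delta\psi\le|z|^2m_2\psi$ for $|z|\ge1$, and continuity for $|z|\le1$.

The spectral density of $\psi$ is bounded below on compact sets. Hence the reproducing kernel Hilbert space $\mathcal H$ of $k$ contains every real Schwartz function with compactly supported Fourier transform.

### 2.2 Stein's Identity and Operator

A *model* is a positive $C^1$ density $q$ with $\mathbb E_q|s_q|^2<\infty$. Put $\xi(x)=s_q(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d$. The reproducing property gives $\langle f,\xi(x)\rangle=s_q(x)^\top f(x)+\operatorname{div}f(x)$ for $f\in\mathcal H^d$. With $z=x-x'$, the Stein kernel is
$$u_q(x,x')=\langle\xi(x),\xi(x')\rangle=\psi(z)s_q(x)^\top s_q(x')+(s_q(x')-s_q(x))^\top\nabla\psi(z)-\Delta\psi(z).\tag{4}$$
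We abbreviate $u=u_q$ and $\rho(x)=\|\xi(x)\|$. Thus $\rho^2=|s_q|^2+d\int t\,d\nu>0$ and $|u(x,x')|\le\rho(x)\rho(x')$. Integration by parts gives Stein's identity $\mathbb E_q\xi=0$.

## 3. Trimmed Kernelized Stein Discrepancy

Our condition involves only the model and the kernel.

**Definition 3.1.** For $\gamma\ge0$, condition $N(\gamma)$ holds if there is $B\ge1$ such that
$$u(x,x')\ge-B\,(1+\rho(x)^2)^{-\gamma}\qquad\text{for all }x,x'.$$

In particular, $N(0)$ says that $u$ is bounded below.

**Proposition 3.2.** *Suppose that, for some $L$ and $\ell\ge1$,*
$$|s_q(x')-s_q(x)|\le\tfrac12|s_q(x)|+L(1+|x-x'|)^\ell\qquad\text{for all }x,x'.\tag{5}$$
*If $\psi(z)=O(|z|^{-2\ell(1+\gamma)})$ at infinity, then $N(\gamma)$ holds.*

*Proof.* Put $\sigma=|s_q(x)|$ and $b=(1+|z|)^\ell$. By (3)–(5),
$$u(x,x')\ge\psi(z)\left(\tfrac12\sigma^2-C\sigma b-Cb^2\right)\ge\psi(z)\left(\tfrac14\sigma^2-Cb^2\right).$$
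If $u(x,x')<0$, then $1+\rho(x)^2\le Cb^2$, and so $(1+\rho(x)^2)^\gamma|u(x,x')|\le Cb^{2+2\gamma}\psi(z)\le C$. ∎

Lipschitz scores satisfy (5) with $\ell=1$. For RBF and Matérn kernels, (5) gives $N(\gamma)$ for every $\gamma$.

Under $N(0)$, the KSD $\mathbb S(p,q)=\mathbb E\,u(x,x')$ is defined for every $p$, although it may be infinite. It cannot govern power uniformly, because a remote atom can make it large and still be too light to be sampled. We therefore discount what a sample of size $1/\varepsilon$ would miss.

**Definition 3.3.** For $\varepsilon\in(0,1]$, let
$$\mathbb S_\varepsilon(p,q)=\inf_a\ \mathbb E\big[a(x)a(x')\min\{u(x,x'),1/\varepsilon\}\big],$$
where $a:\mathbb R^d\to[0,1]$ is measurable and $\mathbb Ea\ge1-\varepsilon$. The **trimmed KSD** is
$$\mathbb D(p,q)=\sup\{\varepsilon\in(0,1]:\mathbb S_\varepsilon(p,q)\ge\varepsilon\},\qquad\sup\emptyset=0.$$

Since $\mathbb S_\varepsilon$ is nonincreasing in $\varepsilon$,
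$$\mathbb S_\varepsilon\ge\mathbb D\ \text{ if }\varepsilon<\mathbb D,\qquad \mathbb S_\varepsilon<\varepsilon\ \text{ if }\varepsilon>\mathbb D.\tag{6}$$

**Proposition 3.4.** *Assume $N(0)$. Both $\mathbb S(p,q)$ and $\mathbb D(p,q)$ vanish if $p=q$ and are positive otherwise.*

*Proof.* See the Appendix. The argument for $\mathbb S$ follows Barp et al. (2024). ∎

**Proposition 3.5.** *Assume $N(1)$, and let $\mathbb E\rho^r\le M$ with $1<r\le2$. Then*
$$\mathbb D(p,q)\ge\left(\frac{\sqrt{\mathbb S(p,q)}}{M+1+\sqrt{B+1}}\right)^{r/(r-1)}.$$

*Proof.* Call the right side $\varepsilon$. We may assume $\varepsilon>0$, and $\varepsilon\le1$ because $\sqrt{\mathbb S}=\|\mathbb E\xi\|\le M+1$. Put $R=\varepsilon^{-1/r}$, $\theta=1/(\varepsilon R^2)\le1$, $G=\{\rho^2\le1/\varepsilon\}$ and $G'=\{\rho\le R\}\supset G$. Then
$$\min\{u,1/\varepsilon\}\ge\theta u\mathbf 1_{G'\times G'}+(1-\theta)u\mathbf 1_{G\times G}-B\varepsilon.$$
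On $G\times G$ this holds because $u\le1/\varepsilon$. Elsewhere it follows from $\theta R^2=1/\varepsilon$ if $u\ge0$, and from $u\ge-B\varepsilon$ if $u<0$.

Multiply by $a(x)a(x')$ and integrate. The middle term is nonnegative by positive definiteness. For the first term,
$$\|\mathbb E[a\xi\mathbf 1_{G'}]\|\ge\sqrt{\mathbb S}-MR^{1-r}-\varepsilon R=\sqrt{B+1}\,\varepsilon^{1-1/r}.$$
Hence $\mathbb S_\varepsilon\ge\theta(B+1)\varepsilon^{2-2/r}-B\varepsilon=\varepsilon$. ∎

## 4. Goodness-of-fit Testing Based on KSD

We study the standard sign bootstrap test. Trimming enters only its analysis.

> **Algorithm 1: Sign Bootstrap Test Based on KSD**
>
> *Input:* an i.i.d. sample $x_1,\dots,x_n\sim p$, the score $s_q$, and a level $\alpha\in(0,1)$.
>
> 1. Compute $\hat{\mathbb S}_u=\frac1{n(n-1)}\sum_{i\ne j}u(x_i,x_j)$.
> 2. For independent uniform signs $w_i$, put $\hat{\mathbb S}^w_u=\frac1{n(n-1)}\sum_{i\ne j}w_iw_ju(x_i,x_j)$.
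> 3. Reject $p=q$ if $\pi_n=\mathbb P_w(\hat{\mathbb S}_u^w\ge\hat{\mathbb S}_u)\le\alpha$.

The $V$-statistic gives the same test, since signs do not change the diagonal. By Markov's inequality, the type II error is at most $\mathbb E\pi_n/\alpha$. In practice one draws $b$ sign vectors and uses the p-value $(1+\#\{\hat{\mathbb S}^w_u\ge\hat{\mathbb S}_u\})/(b+1)$. If $\alpha(b+1)\ge1$, acceptance requires a count of at least $\alpha(b+1)/2$, so the bound only doubles.

For independent samples $x_1,\dots,x_m$ and $y_1,\dots,y_{m'}$, define the cross average
$$\mathsf C[f]=\frac1{mm'}\sum_{i,j}f(x_i,y_j).$$
Call a split $m+m'=n$ *balanced* if $m,m'\ge n/4$. Random signs give a balanced split with probability at least $1-2e^{-n/8}$. By (1), with both samples drawn from $p$ and extrema taken over balanced splits,
$$(1-2e^{-n/8})\min\mathbb P(\mathsf C[u]\le0)\ \le\ \mathbb E\pi_n\ \le\ 2e^{-n/8}+\max\mathbb P(\mathsf C[u]\le0).\tag{7}$$

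**Theorem 4.1.** *Assume $N(0)$.*

*1) For every probability measure $p\ne q$, we have $\hat{\mathbb S}_u\to\mathbb S(p,q)\in(0,\infty]$ almost surely, and $\mathbb E\pi_n\le3e^{-cn}$ for some $c=c(p,q,k)>0$.*

*2) If $p=q$, the rejection probability tends to $\alpha$.*

*Proof.* 1) The convergence is the strong law for $U$-statistics (Serfling, 1980, §5.4). If $\mathbb S=\infty$, apply it to $\min\{u,W\}$ and let $W\to\infty$.

By Proposition 3.4 there is $W\ge B$ with $\delta=\mathbb E\min\{u,W\}>0$. In a balanced split, one observation changes $\mathsf C[\min\{u,W\}]$ by at most $8W/n$. The bounded differences inequality gives $\mathbb P(\mathsf C[u]\le0)\le e^{-n\delta^2/(32W^2)}$. Now use (7).

2) This part is classical. Under $q$, the kernel $u$ is degenerate, square integrable and nonzero. Hence $n\hat{\mathbb S}_u$ converges in law to the continuous variable $\sum_jc_j(Z_j^2-1)$, where the $c_j\ge0$ are the eigenvalues of $u$ and the $Z_j$ are independent standard Gaussians (Serfling, 1980, §5.5). Under the same conditions, the conditional law of $n\hat{\mathbb S}^w_u$ has the same limit (Dehling and Mikosch, 1994). ∎

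Our main theorem is uniform over all alternatives and has a converse.

**Theorem 4.2.** *Assume $N(\gamma)$ for some $\gamma>1$.*

*1) There are $c,C>0$, depending only on $B$ and $\gamma$, such that for every $p$ and every $n\ge2$,*
$$\mathbb E\pi_n\le C\exp\{-c\,n\,\mathbb D(p,q)\}.$$

*2) Let the $n$th sample be drawn from $p_n$, where $(p_n)$ is any sequence of probability measures. Then*
$$n\hat{\mathbb S}_u\to\infty\text{ in probability}\quad\Longleftrightarrow\quad n\,\mathbb D(p_n,q)\to\infty.$$

*3) Suppose also that $\inf_np_n(K)>0$ for some compact $K$. Then the power of Algorithm 1 tends to one at every level $\alpha$ if and only if $n\,\mathbb D(p_n,q)\to\infty$.*

*Proof.* We split $u$ into a bounded positive definite part and an almost nonnegative tail. The first part controls its own variance, and the second can be thinned until it concentrates. The converses follow by a change of measure. See the Appendix. ∎

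The null limit is unbounded above. Part 2 therefore also identifies the sequences against which the test with exact null quantiles, as in Proposition 4.2 of Liu et al. (2016), is consistent at every level.

**Corollary 4.3.** *Assume $N(\gamma)$ with $\gamma>1$. Fix $r\in(1,2]$ and $M\ge\mathbb E_q\rho^r+1$, and let $\mathcal P=\{p:\mathbb E_p\rho^r\le M\}$ and $\beta\in(0,1)$.*

*1) There is $C=C(B,\gamma,r,M)$ such that Algorithm 1 has type II error at most $\beta$ against every $p\in\mathcal P$ with*
$$\sqrt{\mathbb S(p,q)}\ge C\left(\frac{\log(2/(\alpha\beta))}{n}\right)^{1-1/r}.$$

*2) Suppose that $s_q$ is unbounded, $\beta\le1/4$, and $\varepsilon=\log(1/\beta)/(4n)$ is at most $\min\{1/2,\rho(0)^{-r}\}$. Then there is $p\in\mathcal P$ with $\sqrt{\mathbb S(p,q)}=\varepsilon^{1-1/r}$ against which every test of size at most $1/4$ has type II error above $\beta$.*

*Proof.* Part 1 combines Theorem 4.2 and Proposition 3.5. For part 2 we use the two-point construction of heavy-tailed mean estimation (Devroye et al., 2016). By continuity there is $z$ with $\rho(z)=\varepsilon^{-1/r}$. Let $p=(1-\varepsilon)q+\varepsilon\delta_z$. Then $p\in\mathcal P$ and $\sqrt{\mathbb S}=\varepsilon\rho(z)$. Since $p\ge(1-\varepsilon)q$, the type II error is at least $\frac34(1-\varepsilon)^n\ge\frac34\sqrt\beta>\beta$. ∎

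For $r=2$, a second moment thus suffices for the sub-Gaussian rate $\sqrt{\log(1/\beta)/n}$.

We finally show that the hypothesis of Theorem 4.1 is sharp. Call a test *universally consistent* if its power tends to one against every fixed $p\ne q$.

**Theorem 4.4.** *Fix $\alpha<1/2$.*

*1) For an RBF kernel and any model $q$, Algorithm 1 is universally consistent if and only if $u_q$ is bounded below.*

*2) For a kernel of the form (2), Algorithm 1 is universally consistent for all models with Lipschitz score if and only if $\psi(z)=O(|z|^{-2})$. When this fails, the standard Gaussian model is a counterexample.*

*Proof.* Sufficiency follows from Theorem 4.1 and Proposition 3.2. For necessity we plant rare pairs of points on which $u$ is very negative. See the Appendix. ∎

## 5. Related Methods

### 5.1 Inverse Multiquadric Kernels

Gorham and Mackey (2017) recommend IMQ kernels with $0<\eta<1$, because their KSD controls weak convergence. By Theorem 4.4, these are exactly the IMQ kernels that fail to give a universally consistent test of the standard Gaussian model. For the common choice $\eta=1/2$, the failure can be complete.

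**Proposition 5.1.** *Let $d\ge2$, $q=\mathcal N(0,I_d)$ and $\psi(z)=(1+|z|^2)^{-1/2}$. There is a smooth positive density $p\ne q$ against which the power of Algorithm 1 tends to $\alpha$, for every $\alpha$.*

*Proof.* See the Appendix. ∎

### 5.2 The Multinomial Bootstrap

Liu et al. (2016) use $\hat{\mathbb S}^*_u=n^{-2}\sum_{i\ne j}(N_i-1)(N_j-1)u(x_i,x_j)$, where $N\sim\mathrm{Mult}(n;\frac1n,\dots,\frac1n)$. This bootstrap has the same null limit as ours, but it has no analogue of (1).

**Proposition 5.2.** *If $s_q$ is unbounded and $\alpha\le0.035$, the test that rejects when $\mathbb P_N(\hat{\mathbb S}^*_u>\hat{\mathbb S}_u)<\alpha$ is not universally consistent for any kernel of the form (2).*

*Proof.* See the Appendix. ∎

## 6. Examples

**Gaussian Mixtures.** A finite mixture with a common covariance has a Lipschitz score. Theorems 4.1 and 4.2 therefore apply with the RBF kernel. This covers Cauchy data tested against a Gaussian model, where even $\mathbb E_p\rho$ is infinite.

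Unequal covariances can behave differently. Take the equal mixture of two centered Gaussians on $\mathbb R^2$ with precision matrices $\left(\begin{smallmatrix}1&\pm2\\\pm2&5\end{smallmatrix}\right)$. At $y=(R,1)$ and $y'=(R,-1)$, the scores are $-R(1,-2)+O(1)$ and $-R(1,2)+O(1)$. Hence $u(y,y')=-3\psi(2)R^2+O(R)$, while $\rho(y)$ and $\rho(y')$ are $O(R)$. By Lemma A.4, no kernel of the form (2) makes Algorithm 1 universally consistent for this model at a level below $1/2$.

**Gaussian-Bernoulli Restricted Boltzmann Machines.** The score is affine plus a linear combination of hyperbolic tangents of affine functions, so it is Lipschitz. Theorems 4.1 and 4.2 apply with RBF and Matérn kernels.

**Polynomial Energies.** Let $q\propto e^{-V}$, where $V$ is a polynomial of degree $\ell+1\ge2$ whose leading form is positive off the origin. Then $|s_q(x)|\ge c|x|^\ell-C$, and Taylor's formula with Young's inequality gives (5). The same theorems apply.

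## 7. Conclusion and Future Directions

A lower bound on the Stein kernel can replace every assumption on the data in the power theory of the KSD test. The trimmed KSD then decides which alternatives are detected. We have not obtained such a characterization when only $N(\gamma)$ with $\gamma\le1$ holds. Our kernel is fixed and our level guarantee is asymptotic, so data-dependent bandwidths and finite-sample level are natural next questions.

## Appendix A. Proofs

### Proof of Proposition 3.4

If $p=q$, Stein's identity gives $\mathbb S=0$. Taking $a=1$ gives $\mathbb S_\varepsilon\le0$, so $\mathbb D=0$.

Now suppose $\mathbb S(p,q)\le0$. We show that $p=q$. By $N(0)$, $\mathbb E|u|<\infty$. As balls $K$ increase to $\mathbb R^d$, dominated convergence gives $\|\mathbb E[\xi\mathbf 1_K]\|^2\to\mathbb S$. Hence $\mathbb E[\xi\mathbf 1_K]\to0$. For $f\in\mathcal H^d$ and $\theta=\mathbf 1_K\operatorname{sign}\langle f,\xi\rangle$,
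$$\mathbb E\big[|\langle f,\xi\rangle|\mathbf 1_K\big]=\langle f,\mathbb E[\theta\xi]\rangle\le\|f\|\sqrt{\mathbb E|u|}.$$
Thus $\mathbb E|\langle f,\xi\rangle|\le C\|f\|$ and $\mathbb E\langle f,\xi\rangle=0$.

Take $f=\psi(\cdot-z)e_j$, which has norm one. Since $\nabla\psi$ is bounded, we obtain $\sup_z\int_{|x-z|\le1}|s_q|\,dp<\infty$. Therefore $\varphi\mapsto\mathbb E[s_{q,j}\varphi+\partial_j\varphi]$ is a tempered distribution. It vanishes on the Schwartz functions with compactly supported Fourier transform, which are dense, so it is zero.

By mollification it also vanishes on $C^1_c$. Taking $\varphi=\chi/q$ with $\chi\in C_c^\infty$ gives $\int(\partial_j\chi)\,q^{-1}dp=0$ for all $j$. So $q^{-1}dp$ is a multiple of Lebesgue measure, and $p=q$.

Finally, if $p\ne q$, choose $W\ge1$ with $\delta=\mathbb E\min\{u,W\}>0$. For $\varepsilon\le1/W$ we have $\mathbb S_\varepsilon\ge\delta-2\varepsilon W$. Hence $\mathbb D>0$. ∎

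### Lemmas for Theorem 4.2

Assume $N(\gamma)$ with $\gamma>1$. Fix $p$ and $\varepsilon\in(0,1]$, and put
$$W=1/\varepsilon,\qquad G=\{\rho^2\le W\},\qquad\zeta=\xi\mathbf 1_G,\qquad\mu=\mathbb E\zeta,\qquad\tau=\|\mu\|^2,$$
$$v(x,x')=\langle\zeta(x),\zeta(x')\rangle,\qquad h=\min\{u_+,W\}\,\mathbf 1_{(G\times G)^c}.$$
We have $|u|\le W$ on $G\times G$ and $u_-\le B\varepsilon$ elsewhere. Therefore
$$v+h-B\varepsilon\le\min\{u,W\}\le v+h.\tag{A.1}$$

**Lemma A.1.** *With $C_0=B^2+4B/(\gamma-1)$, we have $\mathbb Ev^2\le C_0+2W\tau$. Also $\mathbb E\langle\zeta,g\rangle^2\le(\mathbb Ev^2)^{1/2}\|g\|^2$ for all $g\in\mathcal H^d$.*

*Proof.* For $t\ge0$ let $I_t=\mathbf 1\{\rho^2>t\}$, $\mu_t=\mathbb E[\zeta I_t]$ and $M_t=\mathbb E[v_+(x,x')I_t(x)]$. Then $\|\mu_t\|^2=\mathbb E[v(x,x')I_t(x)I_t(x')]\le M_t$. Consequently,
$$M_t=\langle\mu_t,\mu\rangle+\mathbb E[v_-(x,x')I_t(x)]\le\tfrac12(M_t+\tau)+B(1+t)^{-\gamma},$$
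so $M_t\le\tau+2B(1+t)^{-\gamma}$. If $v(x,x')>t$, then $I_t(x)=1$ or $I_t(x')=1$. Hence
$$\mathbb Ev_+^2=\int_0^W\mathbb E[v_+\mathbf 1\{v>t\}]\,dt\le2\int_0^WM_t\,dt\le2W\tau+\frac{4B}{\gamma-1}.$$
Adding $\mathbb Ev_-^2\le B^2$ proves the first claim. The second holds because $\mathbb E[\zeta\otimes\zeta]$ has squared Hilbert–Schmidt norm $\mathbb Ev^2$. ∎

For a bounded function $f(x,x')$, not necessarily symmetric, write $f_1(x)=\mathbb E_{x'}f(x,x')$, $f_2(x')=\mathbb E_xf(x,x')$ and $f_0=f-f_1-f_2+\mathbb Ef$. Orthogonality of this decomposition gives
$$\operatorname{var}\mathsf C[f]\le\frac{\mathbb Ef_1^2}{m}+\frac{\mathbb Ef_2^2}{m'}+\frac{\mathbb Ef^2}{mm'},\tag{A.2}$$
also when the two samples have different laws. The statistic $\mathsf U[f]=\frac1{n(n-1)}\sum_{i\ne j}f(x_i,x_j)$ is the average of $\mathsf C[f]$ over all splits of the sample with $m=\lfloor n/2\rfloor$. Its variance therefore obeys the same bound.

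Call $f$ *$A$-regular* if $|f|\le W$ and, for $i=1,2$,
$$\mathbb Ef^2\le A,\qquad\sup_x\mathbb E_{x'}f^2\le AW,\qquad\sup_{x'}\mathbb E_xf^2\le AW,\qquad|f_i|\le A,\qquad\mathbb Ef_i^2\le A\varepsilon.$$

**Lemma A.2.** *If $f$ is $A$-regular and the split is balanced, then $\mathbb P(|\mathsf C[f]-\mathbb Ef|>\varepsilon/2)\le Ce^{-cn\varepsilon}$, where $c,C$ depend only on $A$.*

*Proof.* We may assume $n\varepsilon\ge1$. By Bernstein's inequality, each of the sample means of $f_1$ and $f_2$ differs from $\mathbb Ef$ by more than $\varepsilon/6$ with probability at most $2e^{-cn\varepsilon}$.

For $f_0$ we use Theorem 3.3 of Giné et al. (2000), bounding the operator norm there by the Hilbert–Schmidt norm. For a bounded kernel $f_0$ centered in each argument, it gives a universal $L$ such that
$$\mathbb P\Big(\Big|\sum_{i,j}f_0(x_i,y_j)\Big|\ge t\Big)\le L\exp\Big(-\frac1L\min\Big\{\frac{t^2}{a_1^2},\frac t{a_1},\Big(\frac t{a_2}\Big)^{2/3},\Big(\frac t{a_3}\Big)^{1/2}\Big\}\Big),$$
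where
$$a_1^2=mm'\,\mathbb Ef_0^2,\qquad a_2^2=n\max\Big\{\sup_x\mathbb E_{x'}f_0^2,\ \sup_{x'}\mathbb E_xf_0^2\Big\},\qquad a_3=\sup|f_0|.$$
Regularity gives $a_1^2\le An^2$, $a_2^2\le4AnW$ and $a_3\le4W$. For $t=mm'\varepsilon/6$, the four terms are at least constant multiples of $(n\varepsilon)^2$, $n\varepsilon$, $n\varepsilon$ and $n\varepsilon$. ∎

**Lemma A.3.** *If $\mathbb S_\varepsilon(p,q)\ge(6B+2)\varepsilon$, there are $\lambda\ge B$ and an $A$-regular $f$, with $A=A(B,\gamma)$, such that $\mathbb Ef=2\varepsilon$ and $u\ge\lambda f-B\varepsilon$.*

*Proof.* We first find $\tilde h$ with
$$0\le\tilde h\le h,\qquad\tilde h_1,\tilde h_2\le2B,\qquad\mathbb E\tilde h\le2B\varepsilon\le\tau+\mathbb E\tilde h.$$
If $\tau\ge2B\varepsilon$, take $\tilde h=0$. Otherwise let $H=\{h_1>2B\}$ and consider two cases.

*Case $p(H)\le\varepsilon$.* The weight $a=\mathbf 1_{H^c}$ is allowed in Definition 3.3, and
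$$\|\mathbb E[a\zeta]\|^2\le(\sqrt\tau+\varepsilon\sqrt W)^2\le(4B+2)\varepsilon.$$
By (A.1) and the hypothesis, $a(x)a(x')h(x,x')$ has mean at least $2B\varepsilon$. Scale it down to have mean exactly $2B\varepsilon$, and call the result $\tilde h$. Since $h$ is symmetric, $\tilde h_1,\tilde h_2\le2B$.

*Case $p(H)>\varepsilon$.* Put
$$\tilde h(x,x')=\frac{\varepsilon}{p(H)}\cdot\frac{2B}{h_1(x)}\,h(x,x')\quad\text{for }x\in H,$$
and $\tilde h=0$ for $x\notin H$. Then $\tilde h\le h$, $\mathbb E\tilde h=2B\varepsilon$, $\tilde h_1\le2B$ and $\tilde h_2\le\varepsilon W=1$.

Now let $\lambda=(\tau+\mathbb E\tilde h)/(2\varepsilon)\ge B\ge1$ and $f=(v+\tilde h)/\lambda$. Then $\mathbb Ef=2\varepsilon$, and (A.1) gives $u\ge\lambda f-B\varepsilon$.

It remains to check regularity. The supports of $v$ and $\tilde h$ are disjoint, so $|f|\le W$. The other bounds can be checked for each summand. For $\tilde h$ they follow from $\tilde h^2\le W\tilde h$ and $\tilde h_i^2\le2B\tilde h_i$. For $v/\lambda$, we have $W\tau\le2\lambda$ and $v_1=v_2=\langle\zeta,\mu\rangle$. Lemma A.1 then gives
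$$\mathbb Ev^2\le C\lambda^2,\qquad\sup_x\mathbb E_{x'}v^2\le C\lambda W,\qquad|v_1|\le\sqrt{2\lambda},\qquad\mathbb Ev_1^2\le C\lambda\tau\le C\lambda^2\varepsilon.$$
These are the required bounds. ∎

### Proof of Theorem 4.2

**Part 1 and the sufficiency statements.** We may assume $\mathbb D>0$. Put $\varepsilon=\mathbb D/(6B+2)$. By (6), Lemma A.3 applies. If $\mathsf C[f]\ge3\varepsilon/2$, then $\mathsf C[u]\ge\varepsilon/2>0$. Lemma A.2 and (7) give
$$\mathbb E\pi_n\le2e^{-n/8}+Ce^{-cn\varepsilon}.$$
Since $\mathbb D\le1$, this proves part 1 and sufficiency in part 3.

If $n\varepsilon\to\infty$, then (A.2) gives $\operatorname{var}\mathsf U[f]\le C(\varepsilon/n+n^{-2})=o(\varepsilon^2)$. Hence $\hat{\mathbb S}_u\ge\varepsilon/2$ with probability tending to one. This proves sufficiency in part 2.

**A reduction for necessity.** Suppose $n\mathbb D(p_n,q)\le M$ along a subsequence, with $M\ge1$. We work along it with $n$ large. Constants may now depend on $M$, $q$ and $k$.

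Put $\varepsilon=2M/n$. By (6), some weight $a$ gives a value below $\varepsilon$ in Definition 3.3. Let $p'=ap_n/\mathbb E_{p_n}a$. Then $p_n\ge(1-\varepsilon)p'$ and $(1-\varepsilon)^n\to e^{-2M}$. So an event whose probability is bounded below under $p'$ also has probability bounded below under $p_n$.

From now on, $\mathbb E$, $\mu$ and $\tau$ refer to $p'$. We have $\mathbb E\min\{u,W\}\le\varepsilon/(1-\varepsilon)^2\le2\varepsilon$. By (A.1) and Lemma A.1,
$$\tau+\mathbb Eh\le C/n,\qquad\mathbb Ev^2\le C,\qquad\mathbb P(u(x,x')>W)\le\mathbb Eh/W\le C/n^2.\tag{A.3}$$

Consider $n$ independent points whose laws are each at most $2p'$. Let $F$ be the event that $u\le W$ on all pairs of distinct indices. Each pair violates this with probability at most $\theta=C/n^2$, and that event is mutually independent of all but $2n$ of the others. For large $n$ we have $\theta\le2\theta(1-2\theta)^{2n}$. The Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1), with all weights equal to $2\theta$, therefore gives
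$$\mathbb P(F)\ge(1-2\theta)^{n^2/2}\ge c_0>0.\tag{A.4}$$
On $F$, (A.1) gives $u\le v+h$ on every such pair.

**Necessity in part 2.** Under $p'$, Lemma A.1, (A.2) and (A.3) show that $n(\mathsf U[v]+\mathsf U[h])$ is bounded in $L^1$. By (A.4), there is a fixed $T$ with $\mathbb P(n\hat{\mathbb S}_u\le T)\ge c_0/2$. Thus $n\hat{\mathbb S}_u$ does not diverge in probability under $p_n$.

**Necessity in part 3.** Constants may now also depend on $K$ and $\inf_np_n(K)$. The kernel $u$ is continuous and positive on the diagonal. Hence $K$ has a finite Borel partition into cells $Q$ with $u\ge c$ on each $Q\times Q$. Since $p'(K)\ge p_n(K)-\varepsilon$, one cell has $p'(Q)\ge c$. Also $K\subset G$ for large $n$.

Put $\phi=\mathbf 1_Q-p'(Q)$ and
$$g=\mathbb E[\phi\zeta]=\mathbb E[\xi\mathbf 1_Q]-p'(Q)\mu.$$
Because $\|\mathbb E[\xi\mathbf 1_Q]\|^2\ge c\,p'(Q)^2$ and $\mu\to0$, we have $c_1\le\|g\|\le C$ for some $c_1>0$.

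Fix a balanced split and $1\le t\le\sqrt n$. Draw the two samples from $p_+$ and $p_-$ respectively, where $p_\pm=(1\pm t\phi/\sqrt n)p'\le2p'$. Under these laws $\zeta$ has means $\mu\pm tg/\sqrt n$, whose squared norms are at most $Ct^2/n$. By Lemma A.1, (A.2) and (A.3):

- $\mathsf C[v]$ has mean $\tau-t^2\|g\|^2/n\le(C-c_1^2t^2)/n$;
- $\mathsf C[v]$ has variance at most $Ct^2/n^2$;
- $\mathsf C[h]$ is nonnegative and has mean at most $C/n$.

For large $t$, the Chebyshev and Markov inequalities give $\mathbb P(\mathsf C[v]+\mathsf C[h]>0)\le C/t^2$. Neither $C$ nor $c_0$ depends on $t$, so we can fix $t$ with $C/t^2\le c_0/2$. By (A.4), the event $\mathsf C[u]\le0$ then has probability at least $c_0/2$.

The likelihood ratio of this sampling scheme with respect to $p'^{\otimes n}$ has second moment at most $(1+t^2/n)^n\le e^{t^2}$. By the Cauchy–Schwarz inequality, the same event has probability at least $c_0^2e^{-t^2}/4$ under $p'$. Its probability is therefore bounded below under $p_n$, uniformly over balanced splits.

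By (7), $\mathbb E\pi_n$ does not tend to zero. Since $\mathbb E\pi_n\le\alpha+\mathbb P(\pi_n>\alpha)$, the power fails to tend to one for some $\alpha$. ∎

### A Lemma for the Counterexamples

For a closed ball $K$ centered at the origin, put $g_K(x)=1+\sup_{z\in K}|u(x,z)|$. Note that $g_K\le1+C_K\rho$.

**Lemma A.4.** *Fix $\sigma\in\{-1,1\}$. Suppose that for every such $K$ and every $T>0$ there are $y,y'$ with*
$$\sigma u(y,y')>T\,(g_K(y)+g_K(y')).\tag{A.5}$$
*Then there is $p\ne q$ such that, for infinitely many $n$, the following has probability at least $1/20$: some pair $i\ne j$ has $\sigma u(x_i,x_j)$ larger than $n^3$ times $|u|$ on every other pair. If $\sigma=-1$, Algorithm 1 is inconsistent against $p$ for every $\alpha<1/2$.*

*Proof.* Choose $y_l,y_l'$ inductively. Let $K_l$ contain all earlier points, and apply (A.5) with $T=4^{3l}\sup_{K_l}g_{K_l}$. Put
$$p=\tfrac23\delta_0+\sum_{l\ge1}4^{-l}\,\frac{\delta_{y_l}+\delta_{y_l'}}2.$$
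Take $n=4^l$. Consider the event that one observation comes from the component $\delta_{y_l}$, one from $\delta_{y_l'}$, and all others from earlier components. It produces the required pair, and its probability is
$$n(n-1)(2n)^{-2}\Big(1-\frac4{3n}\Big)^{n-2}\longrightarrow\frac{e^{-4/3}}4>\frac1{20}.$$
If $\sigma=-1$, the right side of (1) is negative whenever $w_i\ne w_j$. Hence $\pi_n\ge1/2$ on this event. ∎

### Proof of Necessity in Theorem 4.4

1\) Suppose the test is universally consistent. By Lemma A.4, there are $T$ and a ball $K$ of radius $R$ such that $g=g_K$ satisfies
$$u_-(y,y')\le T\,(g(y)+g(y'))\qquad\text{for all }y,y'.$$
It suffices to show that $g$ is bounded. By Stein's identity and $\mathbb E_qg<\infty$,
$$\mathbb E_{z\sim q}|u(x,z)|=2\,\mathbb E_{z\sim q}u_-(x,z)\le Cg(x).$$
Put $F_x(z)=q(z)\psi(x-z)$. Equation (4) gives
$$q(z)u(x,z)=s_q(x)^\top\nabla F_x(z)+q(z)\big[s_q(z)^\top\nabla\psi(x-z)-\Delta\psi(x-z)\big].$$
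The last term is bounded in $L^1(dz)$, uniformly in $x$. Hence $\int|s_q(x)^\top\nabla F_x|\,dz\le Cg(x)$.

Fix a unit vector $e$. On almost every line parallel to $e$, the function $F_x$ is integrable, so its supremum is at most its total variation. For the ball $K'$ of radius $R+3$, this yields
$$\int|e^\top\nabla F_x|\,dz\ge\frac1{2R+6}\int_{K'}F_x\,dz.$$
For $|x|\ge R+2$, integrating over the unit ball centered at $(R+2)x/|x|$ shows that the right side is at least $c\,\psi(|x|-R-1)$. We conclude that
$$|s_q(x)|\,\psi(|x|-R-1)\le Cg(x).$$
On the other hand, (3) and (4) give $g(x)\le C+C|s_q(x)|\,|x|\,\psi(|x|-R)$. For an RBF kernel, $|x|\,\psi(|x|-R)/\psi(|x|-R-1)\to0$. Thus $g(x)\le C+o(1)g(x)$ as $|x|\to\infty$. Since $g$ is locally bounded, it is bounded.

2\) For $q=\mathcal N(0,I_d)$, equation (4) gives, uniformly in $x,x'$,
$$u(x,x')=x^\top x'\,\psi(x-x')+O(1).\tag{A.6}$$
If $R^2\psi(R)$ is unbounded, there is a sequence $R\to\infty$ along which $R^2\psi(R)=\max_{t\le R}t^2\psi(t)\to\infty$. Along it, $\psi(R/4)\le16\psi(R)$.

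Take $y'=-y$ with $|y|=R/2$. Then $-u(y,y')\ge R^2\psi(R)/4-C$. For fixed $K$ and large $R$, both points are at distance at least $R/4$ from $K$, so $g_K(\pm y)\le C_K(1+R\psi(R))=o(R^2\psi(R))$. Hence (A.5) holds with $\sigma=-1$. ∎

### Proof of Proposition 5.1

Let $p$ be smooth, positive and spherically symmetric, with $\mathbb P(|x|>R)=1/\log\log R$ for large $R$. Order the sample as $x_j=R_j\theta_j$, with $R_1>R_2>\cdots$. The directions $\theta_j$ are independent and uniform on the sphere.

For any fixed $J$, the variables $(n/\log\log R_j)_{j\le J}$ converge jointly in law to the first $J$ points of a unit Poisson process. It follows that, for each fixed $j$,
$$n^2(1+R_{j+1}^2)/R_j\to0\quad\text{in probability}.$$

If $|y|\le|x|$, then $|x|\psi(x-y)\le1+|y|$, so (A.6) gives $|u(x,y)|\le C(1+|y|^2)$. Pairs involving an index above $j$ therefore contribute $o_P(R_j)$ in total absolute value. For $i<j$, (A.6) gives $u(x_i,x_j)=R_j(\theta_i^\top\theta_j+o_P(1))$.

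Consider the sign vectors with $w_1=\dots=w_{j-1}\ne w_j$, which have probability $2^{1-j}$. Uniformly over them, the double sum on the right of (1) equals
$$R_j\big[\theta_j^\top(\theta_1+\dots+\theta_{j-1})+o_P(1)\big].$$
Since $d\ge2$, the inner product is almost surely nonzero, and its law does not depend on $n$. Let $b_j$ indicate that it is negative. Conditioning successively on the earlier directions shows that $b_2,b_3,\dots$ are independent fair bits.

For each fixed $J$, with probability tending to one,
$$\Big|\pi_n-\sum_{j=2}^J2^{1-j}b_j\Big|\le2^{1-J}.$$
Hence $\pi_n$ converges in law to the uniform distribution on $[0,1]$. ∎

### Proof of Proposition 5.2

Take $y=y'$ with $\rho(y)\to\infty$. Since $u(y,y)=\rho(y)^2$, condition (A.5) holds with $\sigma=1$.

On the event of Lemma A.4, label the dominant pair $1,2$ and write $u_{12}=u(x_1,x_2)>0$. Since $\sum_i|N_i-1|\le2n$,
$$n^2\hat{\mathbb S}^*_u\ge\Big(2(N_1-1)(N_2-1)-\frac4n\Big)u_{12},\qquad n^2\hat{\mathbb S}_u\le\frac n{n-1}\Big(2+\frac1n\Big)u_{12}.$$
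For large $n$, the event $(N_1-1)(N_2-1)\ge2$ therefore implies $\hat{\mathbb S}_u^*>\hat{\mathbb S}_u$. The counts $N_1,N_2$ converge to independent Poisson variables with mean one, so the probability of this event tends to
$$(1-2/e)^2-(2e)^{-2}>0.0359.$$
Thus the test accepts with probability at least $1/20$ for infinitely many $n$. ∎
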